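\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\cir}{circ}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\bs}{\boldsymbol}

\title{A Short Proof of Symmetry Transfer in Layer-Peeled Optimization via Stacking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, He, and Su showed that global minimizers of the layer-peeled model for next-token prediction inherit the symmetries of the target distributions. Cyclic targets give circulant logits and Gram matrices, and 2-transitive targets give a simplex equiangular tight frame. Their revised proof passes to a nuclear-norm program and classifies the optimal factorizations of its solution by singular value decomposition. We give a proof that needs neither step. By stacking two minimizers and reversing one sign, we show that all minimizers have the same Gram matrices. The argument uses only strict convexity and orthogonal projection, and it gives symmetry transfer for every permutation group at once. The explicit formulas then follow from one Fourier factorization in the cyclic case and from minimization over a Euclidean ball in the 2-transitive case. We recover the full statements, including the multi-block extensions, and treat a boundary case in which the original formula is undefined.
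\end{abstract}

\section{Introduction}

A language model predicts the next token by multiplying a context embedding by an output projection matrix and applying the softmax function $\sigma$. The layer-peeled model asks what geometry training favors when both factors can be chosen freely. Let the columns of $Y\in\R^{m\times n}$ be the target distributions of $n$ contexts over $m$ tokens. The program is
\begin{equation}\label{eq:main}
\min_{W\in\R^{m\times d},\,H\in\R^{d\times n}}\ \sum_{j=1}^n\mathcal L\bigl(\sigma((WH)_{:,j}),Y_{:,j}\bigr)
\quad\text{s.t.}\quad \|W\|_F^2\le E_W,\quad \|H\|_F^2\le E_H,
\end{equation}
where $\mathcal L(\bs q,\bs p)=-\sum_i p_i\log q_i$. Assuming that $d\ge m$ and that both constraints are active, \citet{du2026a} established two results.

\vspace{0.5em}
\noindent{\bf Symmetry Transfer I.} If the columns of $Y$ are the cyclic shifts of one vector, then $WH$, $WW^\top$, and $H^\top H$ are circulant at every minimizer. A convex program in $m$ variables determines all three.

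\vspace{0.5em}
\noindent{\bf Symmetry Transfer II.} If the columns of $Y$ form an orbit of the symmetric group, or of any 2-transitive group, then the rows of $W$ form a simplex equiangular tight frame (ETF). All minimizers can be written down from the unique solution of a nonlinear system.

\vspace{0.5em}
We derive both results from one observation. At a minimizer, $W$ and $H^\top$ have the same kernel, because a direction used by only one factor wastes budget. Two minimizers can be stacked into a wider minimizer, and the kernel identity for the stack says that their Gram matrices agree (Lemma~\ref{lem:unique}). Comparing a minimizer with a permuted copy of itself then gives the circulant and ETF geometries, before anything has been solved for.

Theorem~\ref{thm:cyclic} below is Theorem~1 of \citet{du2026a}, and Theorem~\ref{thm:perm} contains their Theorems~2--4. Section~\ref{sec:multi} covers their multi-block Theorems~5 and~6.

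\subsection{Related Work}

The simplex ETF was observed in trained classifiers by \citet{papyan2020} and explained through layer-peeled, or unconstrained feature, models \citep{fang2021,zhu2021,mixon2022}. \citet{zhao2024} studied such models with next-token distributions as targets.

There are two earlier proofs of symmetry transfer. The first \citep{du2026a} uses symmetrization and Weyl's inequality for cyclic groups. For 2-transitive groups it uses an entropy bound, the equality case of von Neumann's trace inequality, stationarity equations, and irreducibility. The revision \citep[Section~2]{du2026b} takes a much simpler route and is the closest work to ours. Its Lemma~1 proves that \eqref{eq:main} is equivalent to a nuclear-norm program with a unique solution. Its Lemma~2 classifies the optimal factorizations of that solution, using a singular value decomposition (SVD) and the equality cases of $\|WH\|_*\le\|W\|_F\|H\|_F$. Its Lemma~3 deduces the symmetry of the logits from uniqueness, and the Gram matrices are reached as matrix square roots. For one-hot labels, this route appears in \citet{thrampoulidis2022} and \citet{hong2023}.

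From those works we keep centering, strict convexity, and the principle that a unique object inherits the symmetries of its problem. We remove the nuclear-norm reformulation and the classification of factorizations. Stacking is itself a known device: it proves the triangle inequality for factorization norms \citep[Proposition~1]{bach2008}, and \citet{so2007} stack solutions in a higher dimension to study uniqueness in sensor network localization. The step for which we know no earlier source is the sign reversal that turns the kernel identity into equality of Gram matrices. Steps~2 and~3 in the proof of Theorem~\ref{thm:cyclic} are a Fourier form of the classical variational formula for the nuclear norm \citep[see][]{recht2010}. They serve only to obtain the explicit formulas in that statement, and no equality case is analyzed.

\subsection{Preliminaries}

\paragraph{The loss.}
Let $P=I_m-\frac1m\bs 1\bs 1^\top$, and call a matrix $X$ \emph{centered} if $PX=X$. On matrices, $\sigma$ acts columnwise and $\log$ acts entrywise. The softmax is a bijection from centered matrices to positive matrices with unit column sums, with inverse $A\mapsto P\log A$. The objective of \eqref{eq:main} is $\F(WH)$, where
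\[
\F(Z)=\sum_{j=1}^n\Bigl(\log\sum_{i=1}^m e^{Z_{i,j}}-Y_{:,j}^\top Z_{:,j}\Bigr),\qquad
\F(PZ)=\F(Z),\qquad \nabla\F(Z)=\sigma(Z)-Y.
\]
The second derivative of the $j$-th term in a direction $X$ is the variance of the entries of $X_{:,j}$ under the positive weights $\sigma(Z_{:,j})$. Hence $\F$ is strictly convex on centered matrices.

\paragraph{Standing assumption.}
Minimizers exist by compactness. Throughout, $m\ge2$ and $d\ge m-1$, and we impose the assumption of \citet{du2026a}.

\begin{assumption}[Active Constraints]\label{ass:active}
The budgets $E_W,E_H$ are positive, and every minimizer of \eqref{eq:main} has $\|W\|_F^2=E_W$ and $\|H\|_F^2=E_H$.
\end{assumption}

\section{Uniqueness of the Gram Matrices}\label{sec:unique}

We allow pairs $W\in\R^{m\times p}$, $H\in\R^{p\times n}$ of any width $p$, and call a pair \emph{feasible} if it obeys the two budgets. Every pair can be brought to width $d$ without changing the loss or increasing either norm. If $p\le d$, pad with zeros. If $p>d$, use $(PWB,B^\top H)$, where $B$ has $d$ orthonormal columns whose span contains the rows of $PW$; these exist because $PW$ has rank at most $m-1$. So no feasible pair has loss below the minimum of \eqref{eq:main}. Call a feasible pair \emph{optimal} if it attains that minimum. By the same reduction and Assumption~\ref{ass:active}, an optimal pair of any width exhausts both budgets.

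\begin{lemma}[Stacking]\label{lem:unique}
Every optimal pair satisfies $PW=W$ and $\ker W=\ker H^\top$. Moreover, the matrices $WH$, $WW^\top$, and $H^\top H$ are the same for all optimal pairs.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
We prove the kernel identity and then apply it to a stack.

\paragraph{Step~1 (No budget is wasted).}
If $(W,H)$ is optimal, so is $(PW,H)$. Hence $\|PW\|_F=\|W\|_F$, which gives $PW=W$. If $W\bs v=\bs 0$ for a unit vector $\bs v$, then replacing $H$ by $(I-\bs v\bs v^\top)H$ preserves the product and lowers $\|H\|_F^2$ by $\|H^\top\bs v\|_2^2$. Hence $H^\top\bs v=\bs 0$. The reverse inclusion follows in the same way from $W(I-\bs v\bs v^\top)$.

\paragraph{Step~2 (Stacking two optimal pairs).}
Given optimal pairs $(W_1,H_1)$ and $(W_2,H_2)$, set
\[
W=\frac1{\sqrt2}\begin{bmatrix}W_1&W_2\end{bmatrix},\qquad
H=\frac1{\sqrt2}\begin{bmatrix}H_1\\H_2\end{bmatrix}.
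\]
This pair is feasible, and its product is the midpoint of the centered matrices $W_1H_1$ and $W_2H_2$. If these differed, strict convexity would put its loss below the minimum. So $W_1H_1=W_2H_2$, and $(W,H)$ is optimal.

\paragraph{Step~3 (Reversing a sign).}
The equality $W_1H_1=W_2H_2$ can be written in two ways:
\[
W\begin{bmatrix}H_1\\-H_2\end{bmatrix}=0,\qquad
H^\top\begin{bmatrix}W_1^\top\\-W_2^\top\end{bmatrix}=0.
\]
Since $\ker W=\ker H^\top$, we may exchange $W$ and $H^\top$ in these equations. This gives $H_1^\top H_1=H_2^\top H_2$ and $W_1W_1^\top=W_2W_2^\top$.
\end{proof}

\begin{corollary}[Symmetry Transfer]\label{cor:sym}
Let $g$ and $\Lambda$ be permutation matrices with $gY\Lambda^\top=Y$. Then every optimal pair, with $Z=WH$, satisfies
\[
gZ\Lambda^\top=Z,\qquad gWW^\top g^\top=WW^\top,\qquad \Lambda H^\top H\Lambda^\top=H^\top H.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
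The pair $(gW,H\Lambda^\top)$ has the same norms and loss as $(W,H)$, so Lemma~\ref{lem:unique} applies to the two pairs.
\end{proof}

\section{Symmetry Transfer~I: Cyclic Groups}\label{sec:cyclic}

Let $\Pi(x_1,\dots,x_m)^\top=(x_m,x_1,\dots,x_{m-1})^\top$. The circulant matrices
\[
\cir(\bs x)=[\bs x,\Pi\bs x,\dots,\Pi^{m-1}\bs x]=\sum_{l=1}^m x_l\Pi^{l-1}
\]
are exactly the matrices that commute with $\Pi$. In the orthonormal basis $\bs f_t=m^{-1/2}(e^{2\pi\mathrm i(t-1)(l-1)/m})_{l=1}^m$, $t=1,\dots,m$, the matrix $\cir(\bs x)$ is diagonal with eigenvalues $\hat x_t=\sum_l x_le^{-2\pi\mathrm i(t-1)(l-1)/m}$. Put $\theta=\sqrt{E_W/E_H}$.

\begin{theorem}[Optimal Embeddings for Cyclic Targets]\label{thm:cyclic}
Let $Y=\cir(\bs y)$, and let $(W,H)$ be a minimizer of \eqref{eq:main}. Then $Z=WH$ equals $\cir(\bs z)$, where $\bs z$ solves the convex program
\begin{equation}\label{eq:fourier}
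\min_{\bs x\in\R^m}\ \mathcal L(\sigma(\bs x),\bs y)\quad\text{s.t.}\quad\sum_{t=1}^m|\hat x_t|\le\sqrt{E_WE_H}.
\end{equation}
Both Gram matrices are circulant, and
\begin{equation}\label{eq:gram}
WW^\top=\theta\,(ZZ^\top)^{1/2},\qquad H^\top H=\theta^{-1}(ZZ^\top)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
By Lemma~\ref{lem:unique}, it is enough to check \eqref{eq:gram} on one optimal pair, which we construct in Step~3.

\paragraph{Step~1 (Circulant geometry).}
Corollary~\ref{cor:sym} with $g=\Lambda=\Pi$ shows that $Z$, $WW^\top$, and $H^\top H$ are circulant. Write $Z=\cir(\bs z)$.

\paragraph{Step~2 (The Fourier constraint).}
Since $\hat z_t=(W^\top\bs f_t)^{\mathsf H}(H\bs f_t)$, the Cauchy--Schwarz inequality gives
\[
\sum_t|\hat z_t|\le\sum_t\|W^\top\bs f_t\|_2\|H\bs f_t\|_2\le\|W\|_F\|H\|_F=\sqrt{E_WE_H}.
\]

\paragraph{Step~3 (One explicit factorization).}
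Let $\bs x$ be feasible for \eqref{eq:fourier}. Let $W_{\bs x}$ and $H_{\bs x}$ be the circulant matrices with eigenvalues $\sqrt{\theta|\hat x_t|}$ and $\hat x_t/\sqrt{\theta|\hat x_t|}$, where $0/0=0$. They are real, because conjugate basis vectors receive conjugate eigenvalues. Their Gram matrices have eigenvalues $\theta|\hat x_t|$ and $\theta^{-1}|\hat x_t|$, and summing over $t$ shows that the pair is feasible. Its product is $\cir(\bs x)$, so its loss is $m\mathcal L(\sigma(\bs x),\bs y)$. This is at least $\F(Z)=m\mathcal L(\sigma(\bs z),\bs y)$. Hence $\bs z$ solves \eqref{eq:fourier}, and $(W_{\bs z},H_{\bs z})$ is optimal. That pair satisfies \eqref{eq:gram}, because $(ZZ^\top)^{1/2}\bs f_t=|\hat z_t|\bs f_t$.
\end{proof}

\section{Symmetry Transfer~II: 2-Transitive Groups}\label{sec:perm}

Let $\G$ be a group of $m\times m$ permutation matrices that is \emph{2-transitive}, meaning that it can carry any ordered pair of distinct indices to any other. The symmetric group is an example. A matrix invariant under conjugation by $\G$ has one diagonal value and one off-diagonal value. Therefore
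\begin{equation}\label{eq:two}
gKg^\top=K\ \text{ for all }g\in\G\quad\text{and}\quad K\bs 1=\bs 0
\qquad\Longrightarrow\qquad K=\frac{\tr K}{m-1}P.
\end{equation}
Vectors whose Gram matrix is a positive multiple of $P$ form a \emph{simplex ETF}.

Let $n=|\G|$, and call $\orb(\bs x)=[g\bs x]_{g\in\G}\in\R^{m\times n}$ an \emph{orbit matrix}. Define the permutation matrix $\Lambda_g$ by $(X\Lambda_g)_{:,h}=X_{:,gh}$ for $h\in\G$. Then $X$ is an orbit matrix if and only if $gX\Lambda_g^\top=X$ for all $g\in\G$.

For $Y=\orb(\bs y)$, consider the following system for a positive probability vector $\bs\alpha\ne\bs y$:
\begin{equation}\label{eq:alpha}
k(\alpha_i-y_i)+\log\alpha_i=\frac1m\sum_{l=1}^m\log\alpha_l\quad(i=1,\dots,m),\qquad
k=\sqrt{\frac{E_WE_H}{n(m-1)\|\bs\alpha-\bs y\|_2^2}}.
\end{equation}
Put $c=E_W/(m-1)$ and $r=\sqrt{cE_H}$. In terms of $A=\orb(\bs\alpha)$, the system reads
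\begin{equation}\label{eq:A}
P\log A=-k(A-Y),\qquad k=r/\|A-Y\|_F.
\end{equation}
Call the budgets \emph{critical} if $Y$ is entrywise positive and $\|P\log Y\|_F=r$. This happens for at most one value of $E_WE_H$.

\begin{theorem}[Optimal Embeddings for 2-Transitive Targets]\label{thm:perm}
Let $Y=\orb(\bs y)$.
\begin{enumerate}
\item[(a)] If the budgets are not critical, then \eqref{eq:A} has exactly one solution, and we set $C=A-Y$. If they are critical, it has none, and we set $C=-P\log Y$ and $k=1$.
\item[(b)] The matrix $C$ has $m-1$ nonzero singular values, all equal to $\gamma=\|C\|_F/\sqrt{m-1}$, and $k\gamma=\sqrt{E_WE_H}/(m-1)$. Fix any compact SVD $C=\gamma UV^\top$. The minimizers of \eqref{eq:main} are exactly the pairs
\begin{equation}\label{eq:WH}
W=\sqrt{\frac{E_W}{m-1}}\,UQ^\top,\qquad H=-\sqrt{\frac{E_H}{m-1}}\,QV^\top,
\end{equation}
where $Q\in\R^{d\times(m-1)}$ and $Q^\top Q=I_{m-1}$.
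\item[(c)] At every minimizer the rows of $W$ form a simplex ETF, and
\[
WW^\top=\frac{E_W}{m-1}P,\qquad H^\top H=\frac{E_H}{(m-1)\gamma^2}C^\top C,\qquad WH=-kC.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
Let $(W,H)$ be a minimizer and $Z=WH$. Symmetry gives the ETF first. With $W$ held fixed, what remains is a minimization over a Euclidean ball.

\paragraph{Step~1 (The simplex ETF).}
By Corollary~\ref{cor:sym}, $Z$ is an orbit matrix and $WW^\top$ is invariant under $\G$. Since $PW=W$ and $\|W\|_F^2=E_W$, \eqref{eq:two} gives $WW^\top=cP$.

\paragraph{Step~2 (Reduction to a ball).}
For every centered $X$, the matrix $H_X=W^\top X/c$ satisfies $WH_X=X$ and $\|H_X\|_F^2=\|X\|_F^2/c$. By the kernel identity, the columns of $H$ lie in the row space of $W$, as do those of $H_Z$. As $W$ is injective on that space, $H=H_Z$, and so $\|Z\|_F=r$. Moreover, $(W,H_X)$ is feasible whenever $\|X\|_F\le r$. Hence $Z$ minimizes $\F$ over the ball of radius $r$ in the space of centered orbit matrices. By strict convexity, it is the only minimizer there.

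\paragraph{Step~3 (The nonlinear system).}
A point minimizes a differentiable convex function on a convex set exactly when it minimizes the linearization at that point. For a centered orbit matrix $X$, put $A=\sigma(X)$. The gradient $A-Y$ is again a centered orbit matrix. So $X$ minimizes $\F$ on the ball if and only if either
\[
A\ne Y\ \text{ and }\ X=-r\,\frac{A-Y}{\|A-Y\|_F},
\qquad\text{or}\qquad A=Y\ \text{ and }\ \|X\|_F\le r.
\]
Under the bijection $X=P\log A$, the first alternative is \eqref{eq:A}. Since the minimizer is unique and has norm $r$, the second alternative occurs exactly at critical budgets. This proves (a), and in both cases $Z=-kC$.

\paragraph{Step~4 (Reading off the factors).}
As $C$ is a centered orbit matrix, \eqref{eq:two} gives $CC^\top=\gamma^2P$. This identifies the singular values and shows that $UU^\top=P$. Taking norms in $Z=-kC$ gives $k\gamma=r/\sqrt{m-1}=\sqrt{E_WE_H}/(m-1)$. Set $Q=W^\top U/\sqrt c$. Then
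\[
Q^\top Q=I_{m-1},\qquad W=PW=\sqrt c\,UQ^\top,\qquad H=\frac{W^\top Z}{c}=-\frac{k\gamma}{\sqrt c}\,QV^\top,
\]
which is \eqref{eq:WH}. Conversely, every pair \eqref{eq:WH} is feasible and has product $-kC=Z$, so it is a minimizer. Finally, $C^\top C=\gamma^2VV^\top$ gives the formula for $H^\top H$.
\end{proof}

\paragraph{Remark.}
The statement in \citet{du2026a} does not single out critical budgets, but Assumption~\ref{ass:active} permits them. Take $m=2$, $\bs v=(1,-1)^\top$, $\bs y=\sigma(\bs v)$, and $E_W=E_H=2$. The feasible pair $(\bs v,\bs v^\top)$ fits $Y$ exactly, so every minimizer has $PWH=\bs v\bs v^\top$. Then $2=\|PWH\|_F\le\|W\|_F\|H\|_F\le2$, and both constraints are active. The predicted distribution is $\bs y$ itself, at which $k$ in \eqref{eq:alpha} is undefined. The second case of (a) supplies the correct description.

\section{Symmetry Transfer with Several Blocks}\label{sec:multi}

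Both theorems extend to targets $Y=[Y_1|\cdots|Y_b]$ made of several orbits, still under Assumption~\ref{ass:active}.

\begin{theorem}[Multi-Block Cyclic Targets]\label{thm:multicyclic}
Let $Y_i=\cir(\bs y_i)$. At every minimizer, $Z=WH=[\cir(\bs z_1)|\cdots|\cir(\bs z_b)]$, where $(\bs z_1,\dots,\bs z_b)$ solves
\[
\min_{\bs x_1,\dots,\bs x_b\in\R^m}\ \sum_{i=1}^b\mathcal L(\sigma(\bs x_i),\bs y_i)\quad\text{s.t.}\quad
\bigl\|[\cir(\bs x_1)|\cdots|\cir(\bs x_b)]\bigr\|_*\le\sqrt{E_WE_H},
\]
with $\|X\|_*=\tr\bigl((XX^\top)^{1/2}\bigr)$. Moreover, $WW^\top=\theta(ZZ^\top)^{1/2}$ is circulant.
\end{theorem}

\begin{theorem}[Multi-Block 2-Transitive Targets]\label{thm:multiperm}
Let $Y_i=[g\bs y_i]_{g\in\G_i}$, where the groups $\G_i$ are 2-transitive and may differ. Then (a)--(c) of Theorem~\ref{thm:perm} hold, with the unknown in \eqref{eq:A} taken to be $A=[A_1|\cdots|A_b]$, where $A_i=[g\bs\alpha_i]_{g\in\G_i}$ for positive probability vectors $\bs\alpha_i$.
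\end{theorem}

Appendix~\ref{app:proofs} contains the proofs.

\section{Conclusions}

Symmetry transfer holds because the optimal Gram matrices are unique, and this uniqueness can be proved without describing any minimizer. Because Section~\ref{sec:unique} uses no spectral information, it also applies when the feasible logits do not form a nuclear-norm ball. For example, the proof of Lemma~\ref{lem:unique} is unchanged if each context embedding has its own norm budget, provided that all constraints are active at every minimizer. It does require that a stack can be compressed back to width $d$, so it says nothing about $d<m-1$.

\appendix
\section{Proofs of the Multi-Block Extensions}\label{app:proofs}

Let $(W,H)$ be a minimizer, and split $H$ and $Z=WH$ into blocks $H_i$ and $Z_i$ matching those of $Y$.

\begin{proof}[Proof of Theorem~\ref{thm:multicyclic}]
Corollary~\ref{cor:sym} with $g=\Pi$ and $\Lambda=I_b\otimes\Pi$ shows that $WW^\top$ and all the $Z_i$ are circulant. For $X=[\cir(\bs x_1)|\cdots|\cir(\bs x_b)]$, the matrix $(XX^\top)^{1/2}$ has eigenvalue $s_t(X)=(\sum_i|\hat x_{i,t}|^2)^{1/2}$ on $\bs f_t$. By Cauchy--Schwarz,
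\[
\|Z\|_*=\sum_ts_t(Z)\le\sum_t\|W^\top\bs f_t\|_2\Bigl(\sum_i\|H_i\bs f_t\|_2^2\Bigr)^{1/2}\le\sqrt{E_WE_H}.
\]
Conversely, $X=W'[H_1'|\cdots|H_b']$, where $W'$ and $H_i'$ are the real circulant matrices with eigenvalues $\sqrt{\theta s_t(X)}$ and $\hat x_{i,t}/\sqrt{\theta s_t(X)}$, again with $0/0=0$. The two factors have squared norms $\theta\|X\|_*$ and $\theta^{-1}\|X\|_*$, so they are feasible whenever $\|X\|_*\le\sqrt{E_WE_H}$. Since $\F(X)=m\sum_i\mathcal L(\sigma(\bs x_i),\bs y_i)$, the vectors $\bs z_i$ solve the stated program. Taking $X=Z$ gives an optimal pair with $W'W'^\top=\theta(ZZ^\top)^{1/2}$, and $WW^\top=W'W'^\top$ by Lemma~\ref{lem:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiperm}]
The blocks need not share a symmetry, so we replace Step~1 in the proof of Theorem~\ref{thm:perm} by stacking within each block. Let $W_i'$ be the horizontal stack of the matrices $|\G_i|^{-1/2}gW$ over $g\in\G_i$. Let $H_i'$ be the vertical stack of the matrices $|\G_i|^{-1/2}H_i\Lambda_g^\top$, with $\Lambda_g$ defined for $\G_i$. Then
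\[
\bar Z_i:=W_i'H_i'=\frac1{|\G_i|}\sum_{g\in\G_i}gZ_i\Lambda_g^\top
\]
is a centered orbit matrix for $\G_i$. By convexity, its loss against $Y_i$ is at most that of $Z_i$. The matrix $W_i'W_i'^\top$ is the average of $gWW^\top g^\top$ over $\G_i$, so it equals $cP$ by \eqref{eq:two}. Consequently $\|\bar Z_i\|_F^2\le c\|H_i'\|_F^2=c\|H_i\|_F^2$. With $\bar Z=[\bar Z_1|\cdots|\bar Z_b]$, the pair $(\sqrt c\,P,\bar Z/\sqrt c)$ is therefore feasible, and hence optimal. Lemma~\ref{lem:unique} gives $WW^\top=cP$ and $Z=\bar Z$.

Steps~2--4 now apply with ``orbit matrix'' read block by block. In Step~4, apply \eqref{eq:two} to each term of $CC^\top=\sum_iC_iC_i^\top$ to obtain $CC^\top=\gamma^2P$.
\end{proof}

\end{document}
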